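# Sharp Attention Kernel Approximations via One Scalar Inequality: A Short Proof of the FAVOR# Optimality Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dense-exponential random features* (DERFs) are positive, unbiased estimators of the softmax and Gaussian kernels, and they underlie the FAVOR# approximation of self-attention. The main theorem about them gives optimal parameters in closed form, for an asymmetric and a symmetric family. We give a short, self-contained proof for both families under the original hypotheses. In each case we write the gap between the objective and its claimed minimum as a sum of nonnegative terms. The only function we differentiate has one real variable. The argument needs no matrix calculus, no theorem on optimization over orthogonal matrices and no separate treatment of repeated eigenvalues.

## 1 Introduction

Random features (RFs) express a kernel as the expectation of a product, so that a kernel matrix can be replaced by a random matrix of low rank (Rahimi & Recht, 2007). In Transformers this makes the cost of self-attention linear in the sequence length. Since attention weights are normalized, positive features are preferred there. Choromanski et al. (2021) constructed such features in FAVOR+, and Likhosherstov et al. (2022) reduced their variance in FAVOR++ by tuning a scalar parameter.

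Likhosherstov et al. (2023) replaced the scalars by matrices and obtained DERFs and FAVOR#. Their main result is a closed-form minimizer of the *shifted log-variance objective*. It has two parts: Theorem 4.2 for *asymmetric* DERFs (ADERFs) and Theorem 4.3 for *symmetric* DERFs (SDERFs). Both rest on the variance formula of their Theorem 4.1. Numbering and comparisons here refer to the arXiv version.

The original proofs first solve a matrix optimization problem while the coefficient $A$ of the quadratic term is held fixed. For ADERFs, they use a Neumann series to prove convexity of a matrix function and to find its gradient, and then verify a stationarity equation. For SDERFs, they invoke a theorem of Brockett (1991), extend it to repeated eigenvalues by perturbation, and then optimize $A$ while tracking the permutation that sorts its entries. We know of no other proof. Later work on optimal sampling (Sernau et al., 2024; Farzam et al., 2026) minimizes the mean variance over sampling densities, which is a different problem.

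**Contributions:** We prove all three theorems at full strength, using only a one-dimensional Gaussian integral and elementary linear algebra.

1. We write the objective of every DERF in terms of one scalar function $h(a,t)$, which is affine in $t$.

2. We obtain the ADERF optimum by completing a square, and the SDERF optimum by averaging the inequality $h(a,t)\ge\min_{a'}h(a',t)$. The second argument treats all parameters at once. The optimization over orthogonal matrices at fixed $A$ is never solved, so no sorting or rearrangement inequality is needed.

3. As a by-product, we show that the SDERF solution is optimal among *all* DERFs when the two input sets coincide.

## 2 Prerequisites

### 2.1 Softmax Kernel and Random Features

The softmax kernel is $K(x,y)=\exp(x^\top y)$ for $x,y\in\mathbb R^d$. Throughout, $\omega\sim\mathcal N(0,I)$ in $\mathbb R^d$. Two functions $f_1,f_2$ are *random features for $K$* if

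$$Z(x,y)=f_1(\omega,x)\,f_2(\omega,y)$$

has mean $K(x,y)$ for all $x,y$. Multiplying each $f_k(\omega,x)$ by $\exp(-\|x\|^2/2)$ gives RFs for the Gaussian kernel, so it suffices to treat $K$.

### 2.2 The Shifted Log-Variance Objective

Fix inputs $\mathcal X=\{x^{(i)}\}_{i=1}^L$ and $\mathcal Y=\{y^{(j)}\}_{j=1}^L$ in $\mathbb R^d$. Write $\langle g\rangle=L^{-2}\sum_{i,j}g(x^{(i)},y^{(j)})$ for the average over all pairs, and set

$$\bar x=\langle x\rangle,\qquad \bar y=\langle y\rangle,\qquad M_1=\langle xx^\top\rangle,\qquad M_2=\langle yy^\top\rangle .$$

Note that $\langle xy^\top\rangle=\bar x\bar y^\top$. For RFs with parameters $\theta$, the objective is

$$\overline{\mathcal L}(\theta)=\big\langle\log(\operatorname{Var}Z+K^2)\big\rangle=\big\langle\log\mathbb E Z^2\big\rangle .$$

### 2.3 Existing Techniques

For $a<1/8$ and $t\ge0$, define

$$h(a,t)=\log(1-4a)-\tfrac12\log(1-8a)+\frac{t}{1-8a},$$

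$$a_*(t)=\frac1{16}\Big(1-2t-\sqrt{(2t+1)^2+8t}\Big),\qquad h_*(t)=h(a_*(t),t).$$

The scalar inequality of our title is $h(a,t)\ge h_*(t)$. It is due to Likhosherstov et al. (2022, Theorem 3.3; 2023, Lemma A.1), and we reprove it in Appendix A.2.

Our other devices also have precedents, although the proofs do not invoke any of the following results.

- The squared entries of an orthogonal matrix were used as averaging weights by Schur (1923). Our use of them follows the usual proof of Peierls' inequality (see Carlen, 2010).
- The square we complete is the one behind the factorization formula for the nuclear norm (see Recht et al., 2010). The matrices that make it vanish form a balancing transformation, as in control theory (Laub et al., 1987).
- The quantity $\|Tx+T^{-\top}y\|^2$ appears in the variance analysis of Choromanski et al. (2022).
- Likhosherstov et al. (2023) use the substitution (3) below in the symmetric case. Their Section 4.3 contains identity (4) for scalar $A$ and diagonal $T_k$.

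## 3 Dense-Exponential Random Features

A DERF has parameters $\theta=(A,B_1,B_2,C_1,C_2,D)$, where $D\in\mathbb R$, the others are real $d\times d$ matrices, and $A$ is symmetric. Its features are

$$f_k(\omega,x)=D\exp\big(\omega^\top A\omega+\omega^\top B_kx+x^\top C_kx\big),\qquad k\in\{1,2\}.$$

Let $\Theta_{\rm DE}$ be the set of $\theta$ satisfying

$$
\begin{gathered}
8A\prec I,\qquad B_1^\top(I-4A)^{-1}B_2=I,\\
C_k=-\tfrac12B_k^\top(I-4A)^{-1}B_k,\qquad D=\det(I-4A)^{1/4}.
\end{gathered}\tag{1}
$$

Theorems 3.1–3.3 are Theorems 4.1–4.3 of Likhosherstov et al. (2023) in lighter notation. Appendix A contains the proofs.

**Theorem 3.1.** *Every $\theta\in\Theta_{\rm DE}$ defines RFs for $K$. For all $x,y\in\mathbb R^d$, with $b=B_1x+B_2y$ and $c=x^\top C_1x+y^\top C_2y$,*

$$\operatorname{Var}Z(x,y)=D^4\det(I-8A)^{-1/2}\exp\big(2c+2b^\top(I-8A)^{-1}b\big)-K(x,y)^2.\tag{2}$$

For orthogonal $O$, replace $(\omega,A,B_k)$ by $(O\omega,OAO^\top,OB_k)$. This preserves the features, the law of $\omega$, the conditions (1) and both sides of (2). It also preserves the two subfamilies defined below. We therefore assume from now on that $A=\operatorname{diag}(a_1,\dots,a_d)$. Put

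$$T_k=(I-4A)^{-1/2}B_k,\qquad z=T_1x+T_2y.\tag{3}$$

Choosing $\theta\in\Theta_{\rm DE}$ now amounts to choosing numbers $a_l<1/8$ and, independently, matrices with $T_1^\top T_2=I$. These determine $B_k$, $D$ and $C_k=-\frac12T_k^\top T_k$. The computation that proves Theorem 3.1 also gives

$$\overline{\mathcal L}(\theta)=2\bar x^\top\bar y+\sum_{l=1}^d h\big(a_l,\langle z_l^2\rangle\big).\tag{4}$$

### 3.1 Asymmetric Dense-Exponential Random Features

The set $\Theta_{\rm ADE}$ consists of those $\theta\in\Theta_{\rm DE}$ with $A=aI$ for a scalar $a$.

**Theorem 3.2.** *Let $M_1,M_2$ be nonsingular, with eigendecompositions $M_k=Q_k\Lambda_kQ_k^\top$. Take a singular value decomposition $\Lambda_1^{1/2}Q_1^\top Q_2\Lambda_2^{1/2}=U\Sigma V^\top$, and put $\phi=\frac2d(\operatorname{tr}\Sigma+\bar x^\top\bar y)$. Then $\phi\ge0$, and $\overline{\mathcal L}$ is minimized over $\Theta_{\rm ADE}$ by*

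$$
\begin{gathered}
a=a_*(\phi),\\
B_1=\sqrt{1-4a}\;\Sigma^{1/2}U^\top\Lambda_1^{-1/2}Q_1^\top,\qquad
B_2=\sqrt{1-4a}\;\Sigma^{-1/2}U^\top\Lambda_1^{1/2}Q_1^\top,\\
C_k=-\frac{B_k^\top B_k}{2(1-4a)},\qquad D=(1-4a)^{d/4}.
\end{gathered}
$$

*The minimum is $2\bar x^\top\bar y+d\,h_*(\phi)$.*

The proof shows that any $\theta\in\Theta_{\rm ADE}$ exceeds this value by exactly

$$d\big(h(a,\phi)-h_*(\phi)\big)+\frac{\|T_1R_1-T_2R_2\|_{\rm F}^2}{1-8a},\tag{5}$$

where $R_1=Q_1\Lambda_1^{1/2}U$, $R_2=Q_2\Lambda_2^{1/2}V$ and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

### 3.2 Symmetric Dense-Exponential Random Features

The set $\Theta_{\rm SDE}$ consists of those $\theta\in\Theta_{\rm DE}$ with $B_1=B_2=B$, and hence $C_1=C_2=C$.

**Theorem 3.3.** *For arbitrary $\mathcal X,\mathcal Y$, take an eigendecomposition $Q\Lambda Q^\top$, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, of the positive semidefinite matrix*

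$$N=\big\langle(x+y)(x+y)^\top\big\rangle=M_1+\bar x\bar y^\top+\bar y\bar x^\top+M_2 .$$

*Then $\overline{\mathcal L}$ is minimized over $\Theta_{\rm SDE}$ by*

$$a_l=a_*(\lambda_l),\qquad B=(I-4A)^{1/2}Q^\top,\qquad C=-\tfrac12I,\qquad D=\det(I-4A)^{1/4}.$$

*The minimum is*

$$2\bar x^\top\bar y+\sum_{l=1}^dh_*(\lambda_l)=\sum_{l=1}^d\big(h_*(\lambda_l)+\lambda_l\big)-\langle\|x\|^2\rangle-\langle\|y\|^2\rangle.\tag{6}$$

The eigenvalues may vanish, repeat and come in any order. The proof shows that any $\theta\in\Theta_{\rm SDE}$ exceeds (6) by exactly

$$\sum_{l,m}W_{lm}^2\big(h(a_l,\lambda_m)-h_*(\lambda_m)\big),\qquad W=T_1Q.\tag{7}$$

Every term in (5) and (7) is nonnegative. The minimizers in each family are thus precisely the parameters for which all the terms vanish.

### 3.3 Unrestricted DERFs

Likhosherstov et al. (2023) leave the minimization over all of $\Theta_{\rm DE}$ open. Identity (4) settles the following case, which is not needed for the theorems above.

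**Proposition 3.4.** *Suppose that $M_1=M_2$ and $\bar x\bar y^\top=\bar y\bar x^\top$, as holds when $\mathcal X=\mathcal Y$. Then the parameters of Theorem 3.3 minimize $\overline{\mathcal L}$ over $\Theta_{\rm DE}$.*

## 4 Conclusion

Both closed-form optima behind FAVOR# follow from identity (4) and one scalar inequality, by completing a square in the asymmetric case and by averaging in the symmetric case. The proofs also give the exact loss incurred by any other parameters in either family. We do not know a closed-form optimum over all DERFs for general inputs.

## References

Brockett, R. W. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra and its Applications*, 146:79–91, 1991.

Carlen, E. Trace inequalities and quantum entropy: An introductory course. *Contemporary Mathematics*, 529:73–140, 2010.

Choromanski, K., et al. Rethinking attention with Performers. In *ICLR*, 2021.

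Choromanski, K., et al. Hybrid random features. In *ICLR*, 2022.

Farzam, A., Mobahi, H., Miller, N. A., and Sernau, L. Data-aware random feature kernel for Transformers. arXiv:2603.04127, 2026.

Laub, A. J., Heath, M. T., Paige, C. C., and Ward, R. C. Computation of system balancing transformations and other applications of simultaneous diagonalization algorithms. *IEEE Transactions on Automatic Control*, 32(2):115–122, 1987.

Likhosherstov, V., Choromanski, K., Dubey, A., Liu, F., Sarlos, T., and Weller, A. Chefs' random tables: Non-trigonometric random features. In *NeurIPS*, 2022.

Likhosherstov, V., Choromanski, K., Dubey, A., Liu, F., Sarlos, T., and Weller, A. FAVOR#: Sharp attention kernel approximations via new classes of positive random features. arXiv:2302.00787, 2023. Conference version: Dense-exponential random features: Sharp positive estimators of the Gaussian kernel. In *NeurIPS*, 2023.

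Rahimi, A. and Recht, B. Random features for large-scale kernel machines. In *NIPS*, 2007.

Recht, B., Fazel, M., and Parrilo, P. A. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.

Schur, I. Über eine Klasse von Mittelbildungen mit Anwendungen auf die Determinantentheorie. *Sitzungsberichte der Berliner Mathematischen Gesellschaft*, 22:9–20, 1923.

Sernau, L., Bonacina, S., and Saurous, R. A. All random features representations are equivalent. arXiv:2406.18802, 2024.

## A Proofs

### A.1 Proof of Theorem 3.1 and Identity (4)

*Proof.* For $w\sim\mathcal N(0,1)$ and $\alpha<1/2$, the Gaussian integral gives

$$\mathbb E\,e^{\alpha w^2+\beta w}=(1-2\alpha)^{-1/2}\exp\frac{\beta^2}{2(1-2\alpha)} .$$

We have $Z=D^2e^c\prod_l\exp(2a_l\omega_l^2+b_l\omega_l)$, and the factors are independent. Hence, for $p\in\{1,2\}$,

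$$\mathbb EZ^p=D^{2p}e^{pc}\prod_l(1-4pa_l)^{-1/2}\exp\frac{p^2b_l^2}{2(1-4pa_l)}.\tag{8}$$

By (1) and (3),

$$D^4=\prod_l(1-4a_l),\qquad b_l^2=(1-4a_l)z_l^2,\qquad c=-\tfrac12\|T_1x\|^2-\tfrac12\|T_2y\|^2=x^\top y-\tfrac12\|z\|^2,$$

where the last step uses $T_1^\top T_2=I$. Substituting into (8) with $p=1$ gives $\mathbb EZ=e^{x^\top y}$. For $p=2$, the right side of (8) is the first term of (2), which proves the theorem.

Since $\frac{2(1-4a)}{1-8a}-1=\frac1{1-8a}$, the same substitution with $p=2$ gives

$$\log\mathbb EZ^2=2x^\top y+\sum_lh(a_l,z_l^2).$$

Averaging over pairs yields (4), because $h$ is affine in its second argument. ∎

### A.2 The Scalar Inequality

**Lemma A.1.** *Let $t\ge0$. Then $a_*(t)<1/8$, and $h(a,t)\ge h_*(t)$ for all $a<1/8$, with equality only at $a=a_*(t)$.*

*Proof.* In terms of $r=1-8a>0$,

$$h=\log\frac{1+r}2-\frac12\log r+\frac tr,\qquad\frac{\partial h}{\partial r}=\frac{r^2-(2t+1)r-2t}{2r^2(1+r)} .$$

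The numerator has the positive root $r_*=\frac12\big(2t+1+\sqrt{(2t+1)^2+8t}\big)$, and its other root is $-2t/r_*\le0$. So $h$ strictly decreases for $0<r<r_*$ and strictly increases for $r>r_*$. Finally, $(1-r_*)/8=a_*(t)$. ∎

### A.3 Proof of Theorem 3.2

*Proof.* The invertible matrices $R_1=Q_1\Lambda_1^{1/2}U$ and $R_2=Q_2\Lambda_2^{1/2}V$ satisfy $R_kR_k^\top=M_k$ and $R_1^\top R_2=\Sigma$. In particular, $\Sigma$ is invertible. Whenever $T_1^\top T_2=I$, we have $(T_1R_1)^\top(T_2R_2)=\Sigma$, and therefore

$$\langle\|z\|^2\rangle=\|T_1R_1\|_{\rm F}^2+\|T_2R_2\|_{\rm F}^2+2\bar x^\top\bar y=\|T_1R_1-T_2R_2\|_{\rm F}^2+d\phi.\tag{9}$$

The matrices in the statement correspond to $T_1=\Sigma^{1/2}R_1^{-1}$ and $T_2=\Sigma^{-1/2}R_1^\top$. This pair satisfies $T_1^\top T_2=I$ and $T_1R_1=T_2R_2=\Sigma^{1/2}$. Applying (9) to it shows that $\phi\ge0$.

For any $\theta\in\Theta_{\rm ADE}$, identities (4) and (9) and Lemma A.1 give

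$$\overline{\mathcal L}(\theta)-2\bar x^\top\bar y=d\,h(a,\phi)+\frac{\|T_1R_1-T_2R_2\|_{\rm F}^2}{1-8a}\;\ge\;d\,h_*(\phi).$$

Equality holds for the pair above together with $a=a_*(\phi)$. The formulas for $C_k$ and $D$ are those in (1). ∎

### A.4 Proof of Theorem 3.3

*Proof.* For $\theta\in\Theta_{\rm SDE}$, we have $T_1=T_2=T$ with $T^\top T=I$, and $z=T(x+y)$. Thus $W=TQ$ is orthogonal and $\langle zz^\top\rangle=W\Lambda W^\top$, so $\langle z_l^2\rangle=\sum_mW_{lm}^2\lambda_m$. The weights $W_{lm}^2$ sum to $1$ along every row and every column. Hence

$$\sum_lh\Big(a_l,\sum_mW_{lm}^2\lambda_m\Big)=\sum_{l,m}W_{lm}^2\,h(a_l,\lambda_m)\;\ge\;\sum_{l,m}W_{lm}^2\,h_*(\lambda_m)=\sum_mh_*(\lambda_m).\tag{10}$$

The first step uses the row sums and the fact that $h(a,\cdot)$ is affine. The second is Lemma A.1, and the third uses the column sums.

By (4), the left side of (10) is $\overline{\mathcal L}(\theta)-2\bar x^\top\bar y$. Equality holds for $W=I$ and $a_l=a_*(\lambda_l)$. This choice has $T=Q^\top$ and gives the stated parameters. The two sides of (6) agree because $\sum_l\lambda_l=\operatorname{tr}N=\langle\|x\|^2\rangle+\langle\|y\|^2\rangle+2\bar x^\top\bar y$. ∎

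### A.5 Proof of Proposition 3.4

*Proof.* Given $\theta\in\Theta_{\rm DE}$, put $P=\frac12(T_1+T_2)$ and $\Delta=\frac12(T_1-T_2)$. Then

$$z=P(x+y)+\Delta(x-y),\qquad P^\top P=I+\Delta^\top\Delta\succeq I.$$

The hypotheses give $\langle(x+y)(x-y)^\top\rangle=0$, so $\langle zz^\top\rangle\succeq PNP^\top$. The matrix $PNP^\top$ has the same eigenvalues as $N^{1/2}P^\top PN^{1/2}$, and $N^{1/2}P^\top PN^{1/2}\succeq N$.

We use the standard consequence of the min–max principle that $S\succeq S'$ implies the same inequality between the $m$-th largest eigenvalues of $S$ and $S'$, for every $m$. The eigenvalues $s_m$ of $\langle zz^\top\rangle$ can therefore be indexed so that $s_m\ge\lambda_m$. Applying (10) to an eigendecomposition of $\langle zz^\top\rangle$, we get

$$\overline{\mathcal L}(\theta)-2\bar x^\top\bar y\;\ge\;\sum_mh_*(s_m)\;\ge\;\sum_mh_*(\lambda_m),$$

since $h_*$ is a minimum of increasing functions and so is nondecreasing. The parameters of Theorem 3.3 attain this bound. ∎
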